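# Conditional Instruments without Complete Knowledge: Smoothed Minimax Rates in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional instrumental variable (IV) removes unobserved confounding only when it is paired with a correct conditioning set. Several methods try to learn this set from data when the causal graph is unknown. We determine how much data is needed to estimate the effect in that situation.

We study linear Gaussian models with an unknown graph, latent variables, $p$ pretreatment covariates and $k\ge2$ given instruments. One of $M$ candidate sets is valid for all the instruments, noise and overlap are bounded, and the instrument–treatment coefficients carry a random Gaussian perturbation. For every family of candidates, the minimax error from $n\gtrsim k+p$ samples is $\min\{1,M^{1/(k-1)}/\sqrt n\}$, up to factors polynomial in $k$ and $p$.

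When all $2^p$ subsets are candidates, the results are sharper. For fixed $k$, a small fixed accuracy takes $\Theta(4^{p/(k-1)})$ samples, against $O(p)$ when the set is known. For $1\ll k\ll\sqrt p$ and sufficiently large $n$, we find the exact leading constant, which is attained by the midpoint of a union of Anderson–Rubin intervals. The lower bounds persist under faithfulness and when the true partial ancestral graph is supplied.

## 1 Introduction

Instrumental variables allow the effect of a treatment $W$ on an outcome $Y$ to be estimated when the two have a hidden common cause. Most instruments are credible only after adjustment for covariates [Brito and Pearl, 2002]. The adjustment is delicate, since omitting a confounder and including a collider both cause bias. A correct conditioning set can be found efficiently from the full causal graph [van der Zander et al., 2015], but that graph is seldom available.

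Cheng et al. [2022a] asked whether data can take the place of the graph. They assume that an instrument is given and read its conditioning set from a learned partial ancestral graph (PAG). Their rule can fail, because different conditioning sets can be correct in graphs with the same PAG (Section 3.2). With two or more instruments there is further information: under a correct set, all instruments must give the same effect. Such overidentifying restrictions underlie the methods of Silva and Shimizu [2017] and Cheng et al. [2022b]. The question is then quantitative. How many observations make up for the missing knowledge?

We answer this for linear Gaussian models whose first stage is randomly perturbed. If background knowledge leaves $M$ candidate sets and there are $k$ instruments, the error is governed by

$$\Delta=\frac{M^{1/(k-1)}}{\sqrt n}.$$

In this formula, each missing bit of knowledge multiplies the sample size by $4^{1/(k-1)}$. With two instruments and no knowledge, the effect can be estimated consistently, but in the worst case every method needs on the order of $4^p$ observations.

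The reason is geometric. Each wrong set produces a bias vector in $\mathbb R^k$, and it mimics a different effect when this vector is nearly parallel to the first stage. That imposes $k-1$ conditions. The bias vectors can be subset sums of $p$ vectors, and these can fill space so finely that some wrong set meets all the conditions.

Our contributions, in the model of Section 3.1, are the following.

- We give an estimator with error $O(\Delta)$ for every graph. It needs no structure learning.
- We prove a lower bound that matches up to polynomial factors for *every* candidate family. To this precision, only the number of candidates matters.
- When all subsets are candidates, we obtain the exact order for fixed $k$. We also obtain the exact value $(\frac12+o(1))\Delta$ when $k\to\infty$, $k^2/p\to0$ and $k^{3/2}\Delta\to0$.

## 2 Background

### 2.1 Notation and Graphical Definitions

We write $[p]=\{1,\dots,p\}$ and $X_Z=(X_j)_{j\in Z}$. The Euclidean norm is $|\cdot|$, total variation distance is $\mathrm{TV}$, and $\varphi$ is the standard normal density on $\mathbb R^k$.

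A linear Gaussian model on a directed acyclic graph (DAG) makes each variable a linear function of its parents plus an independent, centered, nondegenerate Gaussian error. We use d-separation and faithfulness as in Spirtes et al. [2000].

The maximal ancestral graph (MAG) of a DAG joins two observed nodes when there is an inducing path between them. On such a path, every interior node is latent or a collider, and every collider is an ancestor of an endpoint. The PAG records the edge marks shared by all Markov equivalent MAGs and shows circles elsewhere [Zhang, 2008].

### 2.2 Instrumental Variables

Let $\mathcal G$ be a DAG over instruments $S=(S_1,\dots,S_k)$, covariates $X=(X_1,\dots,X_p)$, the treatment $W$, the outcome $Y$ and any number of latent variables. We assume that $S_i\to W$ for each $i$, that $Y$ is the only child of $W$, and that $Y$ has no children. The target $\beta$ is the coefficient of $W\to Y$. Deleting this edge gives $\mathcal G_{\underline W}$.

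**Definition 1.** A set $Z\subseteq[p]$ *instrumentalizes* $S$ if $X_Z$ d-separates $S$ from $Y$ in $\mathcal G_{\underline W}$. If $X_Z$ also consists of ancestors of $Y$ or $S_i$, then $S_i$ is an *ancestral IV*.

Put $Y_0=Y-\beta W$. If $Z$ instrumentalizes $S$ in a linear Gaussian model, then

$$Y_0=\psi^\top X_Z+R,\qquad R\text{ centered Gaussian and independent of }(S,X_Z).\tag{1}$$

## 3 Estimation with an Unknown Conditioning Set

### 3.1 Problem Setting

Background knowledge is a fixed nonempty family $\mathcal Z$ of subsets of $[p]$. We assume $k\ge2$ unless stated otherwise, and write

$$M=|\mathcal Z|,\qquad s=1+\max_{Z\in\mathcal Z}|Z|,\qquad d=k-1,\qquad \Delta=M^{1/d}/\sqrt n.$$

**Definition 2.** A linear Gaussian model on a DAG as in Section 2.2 is *admissible* if:

1. some $Z\in\mathcal Z$ instrumentalizes $S$ and has $\operatorname{Var}(Y_0\mid X_Z)\le\sigma^2$;
2. $\operatorname{Cov}(S\mid X)\succeq I_k$.

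A set as in the first condition is called *valid*. The second condition is an overlap requirement.

We must also exclude irrelevant instruments and exact coincidences among parameters. We do so by smoothed analysis [Spielman and Teng, 2004]. After an admissible model is chosen, a single unobserved vector $\gamma\sim N(0,\tau^2I_k)$ is added to the coefficients of $S\to W$. If $W_0$ denotes the unperturbed treatment, then

$$W=W_0+\gamma^\top S,\qquad Y=\beta W+Y_0,\tag{2}$$

and $(S,X,W_0,Y_0)$ is independent of $\gamma$. The graph and all other parameters remain arbitrary.

Given $\gamma$, we observe $n$ independent copies of $(S,X,W,Y)$. Fix $\alpha\in(0,\frac12)$. The *minimax error* is

$$\mathcal E_n=\inf\Big\{e:\ \text{some estimator has }\Pr(|\hat\beta-\beta|>e)\le\alpha\text{ in every admissible model}\Big\},$$

where the probability is over $\gamma$ and the sample.

By rescaling $Y$ and $W$, we take $\sigma=\tau=1$. In general units, all errors are multiplied by $\sigma/\tau$. The positive constants $c,C$ depend only on $\alpha$ and may change between occurrences. All proofs are in Appendix B.

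### 3.2 What a PAG Leaves Undetermined

For $Z\subseteq[p]$, define the DAG $\mathcal G_Z$ as follows. Order the variables as $X_Z,S,X_{[p]\setminus Z},W$ and include all forward edges. Add edges from $X_Z$ and $W$ to $Y$. Finally, add one latent root $U$ with children $X_{[p]\setminus Z}$, $W$ and $Y$.

**Lemma 1.** *Let $k\ge1$. In $\mathcal G_Z$, the set $Z$ instrumentalizes $S$ and each $S_i$ is an ancestral IV. For every $Z$, the PAG is the complete graph with only circle marks. Every nonsingular centered Gaussian law of $(S,X,W_0,Y_0)$ satisfying (1), together with any $\beta$, arises from a linear Gaussian model on $\mathcal G_Z$.*

Take $k=1$, $p=2$ and $Z=\{1\}$. Theorem 1 of Cheng et al. [2022a] prescribes conditioning on the covariates that are possible ancestors of $S$ or $Y$ in the PAG. These include $X_2$, which opens the path $S\to X_2\leftarrow U\to Y$. That theorem therefore does not hold as stated.

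### 3.3 Excluding False Effects

Bold letters denote data matrices. Let $P_Z$ project onto the columns of $\mathbf X_Z$, and put

$$V_Z=\mathbf S^\top(I-P_Z)\mathbf S,\qquad\lambda=\lambda_{\min}(V_{[p]}).$$

Let $\hat\Gamma_Z$ and $\hat\Pi_Z$ be the coefficients of $S$ in the least squares regressions of $Y$ and $W$ on $(S,X_Z)$. For $t>0$, define

$$\mathcal I_Z=\big\{b\in\mathbb R:\ |V_Z^{1/2}(\hat\Gamma_Z-b\hat\Pi_Z)|\le\sqrt k+t\big\}.\tag{3}$$

This possibly empty interval is the confidence set of Anderson and Rubin [1949] with a known variance bound. It can contain a value far from $\beta$ only if $\gamma$ lies near a line determined by $Z$.

**Lemma 2.** *Fix $M$ lines in $\mathbb R^k$ and $\rho,t>0$. A standard Gaussian vector lies within distance $\rho$ of one of the lines with probability at most*

$$e^{-t^2/2}+M(\rho/\sqrt d)^de^{t\sqrt d}.$$

**Lemma 3.** *Let $n\ge k+p$ and let $Z^*$ be valid in an admissible model. With probability at least $1-3e^{-t^2/2}$, we have $\beta\in\mathcal I_{Z^*}$ and $\mathcal I_Z\subseteq[\beta-r,\beta+r]$ for all $Z\in\mathcal Z$, where*

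$$r=\frac{M^{1/d}}{\sqrt\lambda}\cdot\frac{\sqrt k+t}{\sqrt d}\exp\Big(\frac t{\sqrt d}+\frac{t^2}{2d}\Big).\tag{4}$$

The proof uses only (1) with $\operatorname{Var}R\le1$, the perturbation (2), and $\lambda>0$. It does not need $(S,X,W_0)$ to be Gaussian. For example, $S$ may consist of $k$ indicators of a single instrument with $k+1$ levels.

### 3.4 Constructing Indistinguishable Effects

The lower bounds start from a symmetry. Suppose the bias of the fully adjusted regression is $\delta g$, where $g$ is standard Gaussian and independent of $\gamma$. Compare two worlds:

- The effect is $0$ and the first stage is $\gamma+g$. The coefficient of $S$ in the outcome regression is then $\delta g$.
- The effect is $\delta$ and the first stage is $\gamma-g$. That coefficient is then $\delta\gamma$.

The pair of regression coefficients has the same law in both worlds. An actual bias must come from one of only $M$ conditioning sets. We show that $M$ values can imitate the Gaussian at the resolution of the sample. A small random change in the effect blurs one direction, which reduces the dimension to be filled from $k$ to $k-1$.

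Fix $\eta\in(0,\frac14]$ and $\kappa\ge1/\eta$. Let $\gamma,\xi\sim N(0,I_k)$ and $\zeta\sim\mathrm{Unif}[0,\eta]$ be independent. For $i\in\{0,1\}$ and $g\in\mathbb R^k$, let $K_i(\cdot\mid g)$ be the density of

$$y=\big(\Pi,\ g+(i+\zeta)\Pi+\xi/\kappa\big),\qquad\Pi=\gamma+(-1)^ig.\tag{5}$$

**Lemma 4.** *The density $q(y)=\int K_i(y\mid g)\varphi(g)\,dg$ is the same for $i=0$ and $i=1$. There is an absolute constant $C_0$ with the following property. For $t\ge3$, put*

$$T=\eta^{-1}\kappa^d\exp\{C_0(\eta k+t\sqrt k+t^2)\},\qquad\theta=10e^{-t^2/2}.$$

*If $g\sim\varphi$ and $y\sim K_i(\cdot\mid g)$, then $\Pr\{K_i(y\mid g)>Tq(y)\}\le\theta$.*

**Definition 3.** A *code* consists of vectors $a_0,\dots,a_p\in\mathbb R^k$ and a probability distribution $\mu$ on $\mathcal Z$. Its codewords, length and discrepancy are

$$g_Z=a_0+\sum_{j\in Z}a_j,\qquad A=\sum_{j=1}^p|a_j|,\qquad D=\sum_{i=0}^1\mathrm{TV}\Big(\sum_Z\mu_ZK_i(\cdot\mid g_Z),\ q\Big).$$

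**Lemma 5.** *Suppose $\eta^2n\ge16k$, and a code and a number $\delta>0$ satisfy*

$$\delta\le\eta,\qquad\delta\le(1-2\eta)\frac\kappa{\sqrt n},\qquad\delta A\le\frac\eta2,\qquad D+e^{-\eta^2n/32}<1-2\alpha.$$

*Then $\mathcal E_n\ge(1-\eta)\delta/2$.*

**Lemma 6.** *With $T,\theta$ as in Lemma 4 and an absolute constant $C_1$, the following codes exist.*

*(i) For every $\mathcal Z$, there is a code with*

$$A\le C_1kp/\sqrt\theta,\qquad D^2\le C_1\big(\theta+T(6ks/\theta)^{k/2}/M\big).$$

*(ii) If $\mathcal Z$ contains all subsets and $m$ is an integer with $16k^2\le m\le p$, there is a code with*

$$A\le C_1\sqrt{km},\qquad D^2\le C_1\big(\theta+T/2^p+k/\sqrt m\big).$$

### 3.5 The Minimax Error

**Theorem 1.** *In the setting of Section 3.1, let $k\ge2$, $p\ge1$ and $n\ge C(k+p)$.*

*(a) For every candidate family,*

$$c\min\Big\{\frac{\Delta}{k^{3/2}s},\ \frac1{kp}\Big\}\ \le\ \mathcal E_n\ \le\ C\min\Big\{\Delta,\ \frac1{\sqrt k}\Big\}.$$

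*(b) If $\mathcal Z$ contains all subsets and $p\ge Ck^2$, then $\mathcal E_n\ge c\min\{\Delta,k^{-3/2}\}$.*

*(c) If $\mathcal Z$ contains all subsets, $k\to\infty$, $k^2/p\to0$ and $k^{3/2}\Delta\to0$, then*

$$\mathcal E_n=\Big(\frac12+o(1)\Big)\frac{2^{p/(k-1)}}{\sqrt n}.$$

*The lower bounds remain true if the instruments are required to be ancestral IVs, the perturbed model is required to be faithful almost surely, and the estimator is given the true PAG.*

The constant in (c) does not depend on $\alpha$. In that regime, accuracy slightly coarser than $\Delta/2$ is achievable with probability tending to one. Slightly finer accuracy cannot be guaranteed with any fixed probability above one half.

**Corollary 1.** *Let $n^*(\delta)$ be the least $n$ with $\mathcal E_n\le\delta$.*

*(i) Fix $k\ge2$ and let $\mathcal Z$ contain all subsets. For all $p$ and $\delta\le\delta_0(\alpha,k)$,*

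$$n^*(\delta)\asymp4^{p/(k-1)}/\delta^2,$$

*with constants depending only on $\alpha$ and $k$.*

*(ii) Along any sequence of families with $2\le k\le p$ and $p\to\infty$, the number $n^*(p^{-3})$ is polynomially bounded in $p$ if and only if $\log M=O(k\log p)$.*

With no background knowledge, the condition in (ii) is $k=\Omega(p/\log p)$. When the conditioning set is known, Theorem 1(a) with $M=1$ gives $n^*(\delta)=O(k+p+\delta^{-2})$.

### 3.6 The Proposed Estimator

**Algorithm 1 (Midpoint estimator).**

*Input:* data scaled so that $\sigma=1$, the family $\mathcal Z$, and the level $\alpha$.

1. Set $t=\sqrt{2\log(4/\alpha)}$.
2. For each $Z\in\mathcal Z$, solve the quadratic inequality (3).
3. Let $\mathcal I=\bigcup_Z\mathcal I_Z$.
4. Return $(\inf\mathcal I+\sup\mathcal I)/2$, or $0$ if $\mathcal I$ is empty or unbounded.

Algorithm 1 attains the bound $C\Delta$ in Theorem 1(a) and the constant in Theorem 1(c). It does not use $\tau$. The other upper bound, $C/\sqrt k$, is attained by conditioning on every covariate.

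An analyst may be able to rank the candidate sets without ruling any out. The error then depends only on the quality of the ranking.

**Corollary 2.** *Let the model be admissible and $n\ge C(k+p)$. Scan the sets in an order fixed in advance, with $t$ as in Algorithm 1, and return any point of the first nonempty $\mathcal I_Z$. If the $j$th set is valid, then with probability at least $1-\alpha$ the scan stops within $j$ steps and has error at most $Cj^{1/(k-1)}/\sqrt n$.*

## 4 Related Work

When the graph is known, conditional instruments are well understood. Van der Zander et al. [2015] introduced ancestral IVs. Henckel et al. [2022] characterized valid conditional instrumental sets in linear models, and Wienöbst et al. [2025] gave a complete algorithm for finding them.

The problem of a given instrument with an unknown conditioning set comes from Cheng et al. [2022a]. Silva and Shimizu [2017] and Cheng et al. [2022b] search for pairs of instruments using tetrad constraints. Our lower bound for $k=2$ applies to any procedure run on our model class, even one that is told the correct pair. It does not address gains from non-Gaussian errors, which Silva and Shimizu also exploit.

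The closest estimator is that of Kang et al. [2020], who take a union of confidence sets over the possible sets of invalid instruments and prove its coverage. We borrow the union construction. The new parts are the bound on its diameter over conditioning sets and the matching lower bounds. Testing specifications in sequence, as in Corollary 2, is familiar from moment selection [Andrews, 1999].

Robins et al. [2003] showed that faithfulness does not give uniform consistency, and Uhler et al. [2013] showed that near violations of faithfulness can occupy a large volume. Zhao [2026] studies how weak edges lengthen honest intervals after causal discovery. In our problem the PAG may be known, and the difficulty comes from the number of competing specifications. We know of no earlier minimax rate for it.

Two further ideas are borrowed. Second moment analysis of random subset sums goes back to Karmarkar et al. [1986], with a vector version in Turner et al. [2020]. Approximating an output law by a finite codebook is the soft covering method of Wyner [1975] and Han and Verdú [1993]. Lemma 6 combines them for dependent codewords indexed by a prescribed family of sets.

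## 5 Conclusion

In smoothed linear Gaussian models with $k\ge2$ instruments, data can replace knowledge of the conditioning set. Up to polynomial factors, the cost at small accuracies is a factor $M^{2/(k-1)}$ in sample size. With few instruments and no knowledge it is exponential in the number of covariates, and each extra instrument reduces the exponent.

Our lower bounds are worst case over the parameters that are not perturbed. We have not determined the rate when every parameter is perturbed, or the sharp polynomial factors in Theorem 1(a).

# Appendix

## A Background

We use the following standard facts.

**(F1)** If $g\sim N(0,I_m)$, then $\sqrt{m-1}\le E|g|\le\sqrt m$. Each of the events $|g|>E|g|+t$ and $|g|<E|g|-t$ has probability at most $e^{-t^2/2}$.

**(F2)** For an $m\times k$ standard Gaussian matrix with $m\ge k$, each of the singular value bounds $s_{\min}\ge\sqrt m-\sqrt k-t$ and $s_{\max}\le\sqrt m+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001].

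**(F3)** A ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$.

**(F4)** Let $g,g'\sim N(0,I_k)$ be jointly Gaussian with cross-covariance $\rho I_k$. Let $(h_\iota)_{\iota\in\mathbb N^k}$ be the orthonormal Hermite basis, with $h_\iota$ of total degree $|\iota|$. For $F\in L^2(\varphi)$,

$$E[F(g)F(g')]=\sum_\iota\rho^{|\iota|}\langle F,h_\iota\rangle^2.$$

**(F5)** The unfaithful parameters of a linear Gaussian model on a fixed DAG form a Lebesgue null set [Spirtes et al., 2000].

## B Estimation with an Unknown Conditioning Set

### B.1 What a PAG Leaves Undetermined

**Proof of Lemma 1.** Delete $W\to Y$. A path from $Y$ to an instrument either starts at a parent in $X_Z$, where it is blocked, or starts with $Y\leftarrow U\to$. No instrument descends from $U$, so in the second case the path has a collider that descends from $U$. No member of $X_Z$ descends from $U$, so this collider blocks the path. Thus $Z$ instrumentalizes $S$. The members of $X_Z$ are parents of $Y$, so each $S_i$ is ancestral.

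All observed nodes other than $Y$ are pairwise adjacent. The node $Y$ is joined to each of them by an edge, by $X_j\leftarrow U\to Y$, or by the inducing path $S_i\to W\leftarrow U\to Y$. The MAG is therefore complete. Its equivalence class contains every complete DAG, so all marks in the PAG are circles.

Finally, reduce the variance of $R$ in the covariance matrix of $(S,X,W_0,R)$ by an amount small enough to keep the matrix positive definite. Call the new last coordinate $U$. We may then write $R=U+e$ with an independent Gaussian error $e$. Regress each variable on its predecessors in the order $U,X_Z,S,X_{[p]\setminus Z},W_0$. Since $U$ is independent of $(S,X_Z)$, it does not enter their equations. Adding the outcome equation with coefficients $\beta$, $\psi$ and $1$ on the treatment, $X_Z$ and $U$, and error $e$, gives the model. ∎

### B.2 Excluding False Effects

**Proof of Lemma 2.** Put $r_0=(\sqrt d-t)_+$. By (F1), $\Pr(|\gamma|<r_0)\le e^{-t^2/2}$. After a rotation, the $\rho$-neighborhood of a line is $\mathbb R\times B$, where $B\subset\mathbb R^d$ is a ball of radius $\rho$. For every $z\in\mathbb R^d$,

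$$\int e^{-(x^2+|z|^2)/2}\,\mathbf 1\{x^2+|z|^2\ge r_0^2\}\,dx\le\sqrt{2\pi}\,e^{-r_0^2/2},$$

because a standard normal variable exceeds $x\ge0$ in absolute value with probability at most $e^{-x^2/2}$. By (F3), the part of the neighborhood with $|\gamma|\ge r_0$ has probability at most

$$(\rho/\sqrt d)^de^{(d-r_0^2)/2}\le(\rho/\sqrt d)^de^{t\sqrt d}.$$

Sum over the lines. ∎

**Proof of Lemma 3.** Let $\Gamma^0_Z$ and $\Pi^0_Z$ be the least squares coefficients obtained with $Y_0$ and $W_0$ in place of $Y$ and $W$. By (2),

$$\hat\Pi_Z=\gamma+\Pi_Z^0,\qquad\hat\Gamma_Z=\beta\hat\Pi_Z+\Gamma_Z^0.\tag{6}$$

By (1), conditionally on $(\mathbf S,\mathbf X_{Z^*})$, the vector $V_{Z^*}^{1/2}\Gamma^0_{Z^*}$ has law $N(0,\operatorname{Var}(R)I_k)$. Hence $\beta\in\mathcal I_{Z^*}$ except with probability $e^{-t^2/2}$.

Now condition on $(\mathbf S,\mathbf X,\mathbf W_0,\mathbf Y_0)$. This fixes $\lambda$, $r$ and all $\Gamma_Z^0,\Pi_Z^0$, and leaves $\gamma$ standard Gaussian. Since $V_Z\succeq V_{[p]}\succeq\lambda I$, any $b\in\mathcal I_Z$ satisfies

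$$|\Gamma_Z^0-(b-\beta)(\gamma+\Pi_Z^0)|\le(\sqrt k+t)/\sqrt\lambda.$$

If $|b-\beta|>r$, then the distance from $\gamma$ to $-\Pi_Z^0+\mathbb R\Gamma_Z^0$ is at most

$$\rho=\frac{\sqrt k+t}{r\sqrt\lambda}=\sqrt d\,M^{-1/d}\exp\Big(-\frac t{\sqrt d}-\frac{t^2}{2d}\Big).$$

Each of these $M$ sets is contained in a line. By Lemma 2, this happens for some $Z$ with probability at most $2e^{-t^2/2}$. ∎

### B.3 Constructing Indistinguishable Effects

**Proof of Lemma 4.** Let $g\sim\varphi$. Set $(f,f')=(g,\gamma)$ if $i=0$, and $(f,f')=(\gamma,-g)$ if $i=1$. In both cases $f,f'$ are independent standard Gaussian vectors and

$$\Pi=f+f',\qquad y=(f+f',\ f+\nu),\qquad\nu=\zeta\Pi+\xi/\kappa.$$

So $q$ does not depend on $i$.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $\Pi$. Given $\Pi$, the component of $\nu$ along $\Pi$ has density at most $1/(\eta|\Pi|)$. It is independent of the orthogonal component $\xi_\perp/\kappa$. Thus

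$$K_i(y\mid g)\le\varphi(\gamma)\,\frac{\kappa^d}{\eta|\Pi|}(2\pi)^{-d/2}e^{-|\xi_\perp|^2/2}.$$

Compare this with the probability density $\tilde q(y_1,y_2)=\varphi(y_2)\varphi(y_1-y_2)$:

$$\frac{K_i(y\mid g)}{\tilde q(y)}\le\frac{\sqrt{2\pi}\,\kappa^d}{\eta|\Pi|}\exp\frac{|f+\nu|^2+|f'-\nu|^2-|\gamma|^2-|\xi_\perp|^2}{2}.\tag{7}$$

By (F1), outside probability $8e^{-t^2/2}$, each of $|f|,|f'|,|\xi|,|\xi_\perp|$ is within $t+2$ of $\sqrt k$. Also $|\gamma|\in\{|f|,|f'|\}$, and $|\nu|\le\eta(|f|+|f'|+|\xi|)$ because $\kappa\ge1/\eta$. The exponent in (7) is then at most

$$(1+3\eta)^2(\sqrt k+t+2)^2-(\sqrt k-t-2)_+^2=O(\eta k+t\sqrt k+t^2).$$

The event $|\Pi|<e^{-t^2/2}$ has probability at most $e^{-t^2/2}$, as one coordinate of $\Pi$ shows. The event $q(y)<e^{-t^2/2}\tilde q(y)$ also has probability at most $e^{-t^2/2}$, by integrating $q$ over it. Outside these events, (7) gives $K_i\le Tq$ for a suitable $C_0$. ∎

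**Proof of Lemma 5.**

*Step 1: the models.* For $j\in[p]$, put $v_j=\sqrt{\delta|a_j|}$. Choose $u_j\in\mathbb R^k$ with $|u_j|=v_j$ and $v_ju_j=\delta a_j$. Then

$$\sum_j|u_j|^2=|v|^2=\delta A\le\eta/2.$$

Take independent variables

$$S\sim N(0,(1-\eta)^{-1}I_k),\qquad e_1,\dots,e_p,e_W\sim N(0,1),\qquad e_Y\sim N(0,1-\eta).$$

For $i\in\{0,1\}$, $Z\in\mathcal Z$ and $\zeta\in[0,\eta]$, define

$$\begin{aligned}
\beta&=\delta(i+\zeta),\qquad X_j=u_j^\top S+e_j,\qquad W_0=(-1)^ig_Z^\top S+e_W,\\
Y_0&=\sum_{j\in Z}v_jX_j+\Big(\sum_{j\notin Z}v_je_j+e_Y-\beta e_W\Big).
\end{aligned}\tag{8}$$

The term in parentheses is independent of $(S,X_Z)$. Its variance is at most $\eta/2+1-\eta+\beta^2$, which is less than $1$ because $\beta\le\frac54\eta$ and $\eta\le\frac14$. Moreover,

$$\operatorname{Cov}(S\mid X)=\Big((1-\eta)I+\sum_ju_ju_j^\top\Big)^{-1}\succ I.$$

By Lemma 1, (8) is realized by an admissible model on $\mathcal G_Z$. Substituting $e_j=X_j-u_j^\top S$ for $j\notin Z$, the perturbed model becomes

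$$W=\Pi^\top S+e_W,\qquad Y=\Gamma^\top S+v^\top X+e_Y,\tag{9}$$

where

$$\Pi=\gamma+(-1)^ig_Z,\qquad\Gamma=\delta\big(g_Z+(i+\zeta)\Pi-g_{[p]}\big),\qquad g_{[p]}=\sum_{j=0}^pa_j.$$

The observed law depends on $(i,Z,\zeta,\gamma)$ only through $(\Pi,\Gamma)$.

*Step 2: the two mixtures are close.* Draw $Z\sim\mu$, $\zeta\sim\mathrm{Unif}[0,\eta]$ and $\gamma$ independently. Let $\mathbb P_i$ be the resulting law of the sample. We simulate $\mathbb P_i$ from the vector $y=(y_1,y_2)$ in (5), with $g=g_Z$, by a rule that does not use $i$.

Put $\varepsilon=\delta/\kappa$, so that $y_1=\Pi$ and $\delta(y_2-g_{[p]})=\Gamma+\varepsilon\xi$. Draw $(\mathbf S,\mathbf X)$ from its fixed law. By (F2), except with probability $e^{-\eta^2n/32}$,

$$s_{\max}(\mathbf S)\le(1+\eta/2)\sqrt{n/(1-\eta)}.$$

Since $(1-2\eta)(1+\eta/2)\le1-\eta$, this implies $\varepsilon^2\mathbf S\mathbf S^\top\preceq(1-\eta)I$. On this event, draw independently

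$$\begin{aligned}
\mathbf W&\sim N(\mathbf Sy_1,\ I),\\
\mathbf Y&\sim N\big(\delta\mathbf S(y_2-g_{[p]})+\mathbf Xv,\ (1-\eta)I-\varepsilon^2\mathbf S\mathbf S^\top\big).
\end{aligned}$$

Integrating over $\xi$ gives exactly (9). A common randomized map cannot increase total variation, so

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le D+e^{-\eta^2n/32}<1-2\alpha.$$

*Step 3: testing.* We have $\beta\le\eta\delta$ when $i=0$, and $\beta\ge\delta$ when $i=1$. Suppose an estimator had accuracy $e<(1-\eta)\delta/2$ at level $\alpha$. The test $\hat\beta>(1+\eta)\delta/2$ would then have both error probabilities at most $\alpha$. This forces $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1-2\alpha$, a contradiction. ∎

**Proof of Lemma 6.** Let $L_i(y,g)=K_i(y\mid g)/q(y)$ and $\ell_i=L_i\mathbf 1\{L_i\le T\}$. Define

$$J_i(g,g')=\int\ell_i(y,g)\ell_i(y,g')q(y)\,dy,\qquad\epsilon_i(g)=1-\int\ell_i(y,g)q(y)\,dy.$$

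Then $0\le J_i\le T$ and $0\le\epsilon_i\le1$. Lemma 4 gives $\int\epsilon_i\varphi\le\theta$. Put

$$H_i(g,g')=J_i(g,g')-1+\epsilon_i(g)+\epsilon_i(g'),$$

$$Q_i=\int\Big(\sum_Z\mu_Z\ell_i(y,g_Z)-1\Big)^2q(y)\,dy=\sum_{Z,Z'}\mu_Z\mu_{Z'}H_i(g_Z,g_{Z'}).$$

The $i$th term of $D$ equals $\int(1-\sum_Z\mu_ZL_i(y,g_Z))_+\,q(y)\,dy$. Replacing $L_i$ by $\ell_i$ can only increase it. By Cauchy–Schwarz,

$$D\le\sqrt{Q_0}+\sqrt{Q_1}.$$

It suffices to bound $EA$, $EQ_0$ and $EQ_1$ for some random code. By Markov's inequality, some realization has all three at most four times their bounds.

*Part (i).* Let $B^2=3k/\theta$, and draw $a_0,\dots,a_p$ independently from $N(0,B^2I_k)$. Set

$$w_Z=e^{-|g_Z|^2/2},\qquad\Lambda=\sum_Zw_Z,\qquad\mu_Z=w_Z/\Lambda.$$

Fix $Z\ne Z'$. The Gram matrix of $(1,\mathbf 1_Z)$ and $(1,\mathbf 1_{Z'})$ has least eigenvalue above $\frac13$. To see this, keep only the first coordinate and one coordinate where the vectors differ, which gives least eigenvalue $(3-\sqrt5)/2$. Hence $(g_Z,g_{Z'})$ has density proportional to a function $F$ with

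$$\exp\{-3(|g|^2+|g'|^2)/(2B^2)\}\le F(g,g')\le1.$$

Let $E_\circ$ denote expectation over independent standard Gaussian $g,g'$. Then $E_\circ F\ge1-\theta\ge\frac12$. Also $E_\circ J_i\le1$, because $\int L_i(y,g)\varphi(g)\,dg=1$. Therefore

$$\frac{E[w_Zw_{Z'}H_i(g_Z,g_{Z'})]}{E[w_Zw_{Z'}]}=\frac{E_\circ[FH_i]}{E_\circ F}\le\frac{1-(1-\theta)+2\theta}{E_\circ F}\le6\theta.$$

For $Z=Z'$, use $H_i\le T+1\le2T$ and $w_Z^2\le w_Z$. Summing over all pairs gives

$$E[\Lambda^2Q_i]\le6\theta\,E\Lambda^2+2T\,E\Lambda.$$

Furthermore,

$$E\Lambda=\sum_Z\big(1+B^2(1+|Z|)\big)^{-k/2}\ge M(6ks/\theta)^{-k/2}.$$

Now reweight the law of the code by $\Lambda^2/E\Lambda^2$, and write $E'$ for the new expectation. Since $E\Lambda^2\ge(E\Lambda)^2$,

$$E'Q_i\le6\theta+2T(6ks/\theta)^{k/2}/M.$$

The new law is a mixture of the laws obtained by reweighting with $w_Zw_{Z'}$. Each of these is centered Gaussian with covariance at most $B^2I$. Thus $E'A\le pB\sqrt k=kp\sqrt{3/\theta}$, which proves (i).

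*Part (ii).* Let $\omega_1,\dots,\omega_p$ sum to one, with $\omega_j$ proportional to $\min\{1,(m/j)^4\}$. The normalizing sum lies in $[m,2m]$, so

$$\sum_j\omega_j^2\le\frac1m,\qquad\sum_j\sqrt{\omega_j}\le2\sqrt m,\qquad2\omega_j\ge\frac{e^{-4j/m}}m.$$

Take independent $f_j\sim N(0,I_k)$. Set $a_j=2\sqrt{\omega_j}f_j$ and $a_0=-\sum_j\sqrt{\omega_j}f_j$, and let $\mu$ be uniform. Then $EA\le4\sqrt{km}$.

Each $g_Z$ is standard Gaussian. The cross-covariance of $g_Z$ and $g_{Z'}$ is $\rho I_k$ with $\rho=\sum_j\omega_jz_j$, where $z_j=1$ if the sets agree at $j$ and $z_j=-1$ otherwise. For independent uniform $Z,Z'$, the $z_j$ are independent fair signs.

By Cauchy–Schwarz and $\int L_i(y,g)\varphi(g)\,dg=1$,

$$\int\langle\ell_i(y,\cdot),h_\iota\rangle^2q(y)\,dy\le\iint K_i(y\mid g)h_\iota(g)^2\varphi(g)\,dg\,dy=1.$$

So (F4) gives $EJ_i(g_Z,g_{Z'})\le(1-|\rho|)^{-k}$ when $|\rho|<1$. The case $|\rho|=1$ has probability $2^{1-p}$, and there we use $J_i\le T$. Hence

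$$EQ_i\le2\theta+2^{1-p}T+E\big[(1-|\rho|)^{-k};\ |\rho|<1\big]-1.\tag{10}$$

We split the last expectation at $|\rho|=\frac12$. We have $E\rho^2\le1/m$ and $Ee^{x\rho}\le e^{x^2/(2m)}$. The part with $|\rho|\le\frac12$ is at most

$$Ee^{2k|\rho|}\le1+2k(E\rho^2)^{1/2}(Ee^{4k|\rho|})^{1/2}=1+O(k/\sqrt m).$$

When $|\rho|<1$, let $j^*$ be the first index with $z_{j^*}\ne z_1$. Both sign classes have weight at least $\omega_{j^*}$, so $1-|\rho|\ge2\omega_{j^*}$. Since $\Pr(j^*=j)=2^{1-j}$ and $8k/m\le\frac14$,

$$E\big[(1-|\rho|)^{-2k};\ |\rho|<1\big]\le m^{2k}\sum_{j\ge2}2^{1-j}e^{8kj/m}=O(m^{2k}).$$

Also $\Pr(|\rho|>\frac12)\le2e^{-m/8}$. By Cauchy–Schwarz, the remaining part of the expectation in (10) is $O(m^ke^{-m/16})$. This is $O(1/\sqrt m)$ because $k\le\sqrt m/4$. Thus $EQ_i=O(\theta+T/2^p+k/\sqrt m)$, which proves (ii). ∎

### B.4 The Minimax Error

**Proof of Theorem 1.**

*Upper bounds.* The matrix $V_{[p]}$ is Wishart with $n-p$ degrees of freedom and scale $\operatorname{Cov}(S\mid X)\succeq I$. By (F2), except with probability $e^{-t^2/2}$,

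$$\sqrt\lambda\ge\sqrt{n-p}-\sqrt k-t.\tag{11}$$

Take $t$ as in Algorithm 1. With probability at least $1-\alpha$, both (11) and the conclusion of Lemma 3 hold. Then $\inf\mathcal I\in[\beta-r,\beta]$ and $\sup\mathcal I\in[\beta,\beta+r]$. The midpoint therefore has error at most $r/2\le C\Delta$.

Under the conditions of (c), eventually $n=4^{p/d}/\Delta^2\ge4^{\sqrt p}$, so $(k+p)/n\to0$. Equations (4) and (11) then give $r\le(1+o(1))\Delta$.

For the other bound in (a), take $Z=[p]$ and $\tilde\beta=\hat\Pi_Z^\top\hat\Gamma_Z/|\hat\Pi_Z|^2$. By (6),

$$|\tilde\beta-\beta|\le|\Gamma^0_Z|/|\gamma+\Pi^0_Z|.$$

By (1) for a valid set, $\Gamma^0_{[p]}$ is also the coefficient of $\mathbf S$ in the regression of $\mathbf R$ on $(\mathbf S,\mathbf X)$. Hence $\lambda|\Gamma^0_{[p]}|^2\le|\mathbf R|^2$. By (F1) and (11), the numerator is at most $C$ with probability at least $1-\alpha/2$. By (F3),

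$$\Pr(|\gamma+\Pi_Z^0|\le c\sqrt k)\le(ec^2)^{k/2}\le\alpha/2$$

for small $c$. So $\mathcal E_n\le C/\sqrt k$.

*Lower bound in (a).* Set $\eta=\frac14$. Choose $t$, depending only on $\alpha$, so large that $\sqrt{3C_1\theta}<(1-2\alpha)/2$. The assumption $n\ge C(k+p)$ ensures that $\eta^2n\ge16k$ and $e^{-\eta^2n/32}<(1-2\alpha)/2$. Since $k\le2d$, we have $T\le(C\kappa)^d$.

Put $\kappa=c_1M^{1/d}/(ks)$, with $c_1$ so small that $T(6ks/\theta)^{k/2}/M\le\theta$. If $\kappa\ge4$, Lemmas 5 and 6(i) apply with $\delta=c\min\{\kappa/\sqrt n,1/(kp)\}$. This gives the claim.

If $\kappa<4$, then $\Delta/(k^{3/2}s)\le C/\sqrt{kn}$, so it suffices to prove $\mathcal E_n\ge c/\sqrt{kn}$. Use the two models (8) with $a_0=\dots=a_p=0$, $\zeta=0$ and $\delta=c/\sqrt{kn}$. Their effects are $0$ and $\delta$. By (9), the Kullback–Leibler divergence between their samples, given $\gamma$, is $\frac89n\delta^2|\gamma|^2$. Its mean is at most $c^2$. For small $c$, Pinsker's inequality and the testing step of Lemma 5 give $\mathcal E_n\ge\delta/2$.

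*Lower bound in (b).* Keep the same $\eta$ and $t$. Take $m=\lceil16k^2/\theta^2\rceil$ and $\kappa=c_22^{p/d}$, with $c_2$ so small that $T/2^p\le\theta$. The assumption $p\ge Ck^2$ gives $m\le p$ and $\kappa\ge4$. Lemma 6(ii) supplies a code with $A\le Ck^{3/2}$ and $D^2\le3C_1\theta$. Apply Lemma 5 with $\delta=c\min\{\Delta,k^{-3/2}\}$.

*Lower bound in (c).* Fix $\eta\in(0,\frac14]$ and set

$$t=k^{1/4},\qquad\kappa=e^{-3C_0\eta}2^{p/d},\qquad\delta=(1-2\eta)\frac\kappa{\sqrt n},\qquad m=\Big\lfloor\min\Big\{p,\frac{\sqrt k}\Delta\Big\}\Big\rfloor.$$

Then $\kappa\to\infty$, $\theta\to0$, $m/k^2\to\infty$ and

$$T/2^p=\eta^{-1}\exp\{-3C_0\eta d+C_0\eta k+o(k)\}\to0.$$

Lemma 6(ii) gives codes with $D\to0$. They also satisfy

$$(\delta A)^2\le C_1^2\Delta^2km\le C_1^2k^{3/2}\Delta\to0.$$

All conditions of Lemma 5 therefore hold eventually, and

$$\liminf\mathcal E_n/\Delta\ge\tfrac12(1-\eta)(1-2\eta)e^{-3C_0\eta}.$$

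Let $\eta\to0$.

*Faithfulness and the PAG.* Every model used in the lower bounds lies on some $\mathcal G_Z$ and satisfies the inequalities of Definition 2 strictly. By (F5) and Fubini's theorem, it is a limit of admissible models on $\mathcal G_Z$ that are faithful for almost every $\gamma$. By Lemma 1, all these models have ancestral instruments and the same PAG, so supplying the PAG conveys nothing.

The test in Lemma 5 has a strict margin. An estimator accurate on the faithful models therefore makes it err with probability at most $\alpha$ on all sufficiently close approximants. For fixed $n$, the law of the sample is continuous in total variation as a function of the parameters. The same bound thus holds in the limit, and the contradiction is unchanged. ∎

**Proof of Corollary 1.** The error $\mathcal E_n$ is nonincreasing in $n$. Let $n_0=\lceil C(k+p)\rceil$ be the threshold in Theorem 1.

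For (i), use the lower bound (b) when $p\ge Ck^2$ and (a) otherwise. This gives $\mathcal E_n\asymp\min\{1,\Delta\}$ for $n\ge n_0$, with constants depending on $\alpha$ and $k$. At $n=n_0$, the value of $\Delta$ is bounded below uniformly in $p$, since $4^{p/d}\ge1+p/d$. Hence $n^*(\delta)>n_0$ for small $\delta$, and the claim follows.

For (ii), the upper bound in (a) gives $n^*(p^{-3})\le Cp^6M^{2/d}$. For large $p$ and $n\ge n_0$, the lower bound shows that $\mathcal E_n\le p^{-3}$ forces $\Delta\le Ck^{3/2}sp^{-3}\le1$. Thus $\max\{n^*(p^{-3}),n_0\}\ge M^{2/d}$. ∎

**Proof of Corollary 2.** Apply Lemma 3 and (11) to the family of the first $j$ sets. With probability at least $1-\alpha$, the $j$th interval contains $\beta$, and all of the first $j$ intervals lie within $Cj^{1/d}/\sqrt n$ of $\beta$. ∎
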